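\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cm}{c^{\rm med}}
\newcommand{\cs}{c^{\rm sym}}

\begin{document}

\title{Sharp Cox--Kemperman bounds of order less than one for independent random variables with zero medians}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ruzankin (2014) showed that the Cox--Kemperman bound
$\E|\xi+\eta|^\rho\ge 2^{\rho-2}(\E|\xi|^\rho+\E|\eta|^\rho)$
extends to $0<\rho<1$ if $\xi$ and $\eta$ are independent and symmetric.
For every $n$ and every $0<\rho<1$, we find the best constant in
$\E|\xi_1+\dots+\xi_n|^\rho\ge c\sum\E|\xi_i|^\rho$
for independent random variables with zero medians. The case $\rho=1$ is a theorem of Tukey (1946).

For symmetric summands we find the best constant when $n$ is even, $n=3$, or $n$ exceeds an absolute constant. For these odd $n$ it is attained by the Rademacher sum with coefficients $(2,1,\dots,1)$. In particular, for $0<\rho<1$ the constant $2^{\rho-2}$ serves for three symmetric summands but not four, and for two summands with zero medians but not three.
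\end{abstract}

\maketitle

\section{Introduction and statement of the results}

We study the inequality
\begin{equation}\label{main}
\E|\xi_1+\dots+\xi_n|^\rho\ge c\sum_{i=1}^n\E|\xi_i|^\rho
\end{equation}
for independent real random variables with finite moments of order $\rho$. For two centered summands and $1\le\rho\le2$, Cox and Kemperman (1983) found the best constant, $c=2^{\rho-2}$. Ruzankin noted that for $\rho<1$ centering gives no positive constant, and proved that symmetry does.

{\bf Theorem A} [Ruzankin, 2014]. {\it
For $0<\rho\le2$ and two independent symmetric summands, the best constant in $(\ref{main})$ is $2^{\rho-2}$.
}

Let $\eps_1,\eps_2,\dots$ be independent symmetric signs and put $R_k=\eps_1+\dots+\eps_k$. We say that $\xi$ has \emph{zero median} if $\P(\xi\ge0)\ge1/2$ and $\P(\xi\le0)\ge1/2$. For the first moment there is a classical result for any number of summands, which grew out of work of Hornich (1941) and Birnbaum and Zuckerman (1944).

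{\bf Theorem B} [Tukey, 1946]. {\it
For $\rho=1$ and $n$ independent summands with zero medians, the best constant in $(\ref{main})$ is $\E|R_n|/n$. It is attained for $\xi_i=\eps_i$.
}

Later, Mattner (2003) found the best constant for $\rho=1$ and centered i.i.d.\ summands. For bounds in the opposite direction with $1<\rho\le2$, see Pinelis (2015).

We determine how far Theorem A can be extended for $0<\rho<1$, by weakening symmetry and by adding summands. Denote by $\cm_{n,\rho}$ and $\cs_{n,\rho}$ the best constants in (\ref{main}) for independent summands with zero medians and for independent symmetric summands, respectively.

{\bf Theorem 1.} {\it
Let $0<\rho<1$. If $n$ is even, then $\cm_{n,\rho}=\E|R_n|^\rho/n$, and this constant is attained for $\xi_i=\eps_i$. If $n$ is odd, then
$$
\cm_{n,\rho}=\frac{2\,\E|R_{n+1}|^\rho}{n\big((1+1/n)^\rho+(1-1/n)^\rho\big)},
$$
and this constant is attained for $\xi_i=\eps_i+1/n$.
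}

It follows that $\cs_{n,\rho}=\cm_{n,\rho}$ for even $n$. For odd $n$ the symmetric problem has a different answer.

{\bf Theorem 2.} {\it
There is an absolute constant $n_0$ with the following property. If $0<\rho<1$, and either $n=3$ or $n\ge n_0$ is odd, then
\begin{equation}\label{sym}
\cs_{n,\rho}=\frac{\E|R_{n-1}+2|^\rho}{n-1+2^\rho}.
\end{equation}
This constant is attained for the summands $2\eps_1,\eps_2,\dots,\eps_n$. For odd $n\ge n_0$, the summands $a_i\eps_i$ with $a_1\ge\dots\ge a_n>0$ attain it only if $(a_1,\dots,a_n)$ is proportional to $(2,1,\dots,1)$.
}

{\bf Corollary 1.} {\it
Let $0<\rho<1$. Inequality $(\ref{main})$ with $c=2^{\rho-2}$ holds for all independent summands with zero medians if and only if $n\le2$. It holds for all independent symmetric summands if and only if $n\le3$.
}

{\bf Remark.}
We expect (\ref{sym}) to hold for all odd $n$, but we have not proved it for $5\le n<n_0$, and we have not computed $n_0$. For these $n$ the constant $\cs_{n,\rho}$ lies between $\cm_{n,\rho}$ and the right-hand side of (\ref{sym}).

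If the sum may be shifted, a sharp bound holds for a whole class of functions. Put $N=n$ for even $n$ and $N=n+1$ for odd $n$.

{\bf Theorem 3.} {\it
Let $f$ be nondecreasing and concave on $[0,\infty)$, $f(0)=0$. Let $\xi_1,\dots,\xi_n$ have zero medians and be independent of each other and of $R_N$. Then, for all real $x$,
$$
\E f(|x+\xi_1+\dots+\xi_n|)\ge\frac1n\sum_{i=1}^n\E f(|\xi_iR_N|).
$$
Equality holds if the $\xi_i$ are symmetric signs and $x=N-n$.
}

For $f(y)={\bf 1}\{y>0\}$, Theorem 3 contains the solution of the Littlewood--Offord problem by Erd\H os (1945): $\P(\sum a_i\eps_i=x)\le\P(R_N=0)$ for nonzero $a_i$. The vector $(2,1,\dots,1)$ is also known in that setting. Dzindzalieta and Ju\v skevi\v cius (2020) showed that for odd $n$ it maximizes $\P(\sum a_i\eps_i=0)$ over nonzero $a_i$.

The main content of our results is the case of odd $n$. For even $n$, Theorem 1 can also be derived by a familiar argument, in which the inequality of arithmetic and geometric means is applied to a product of cosines; compare Haagerup (1981) and the balancing lemma of Ju\v skevi\v cius and Kurauskas (2019). For odd $n$ that argument loses the sign of the product and is not sharp. We use instead averaging over cyclic orders, an idea of Katona (1972). The reduction to two-point distributions is standard and parallels Theorem E of Ruzankin (2014).

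\section{Proofs}

\subsection{Two lemmas}

Let $Q_i$ be the quantile function of $\xi_i$, and let $U_i$ be uniform on $(0,1/2)$, independent of each other and of the signs. We may take $\xi_i=Q_i(1/2+\eps_iU_i)$. If $\xi_i$ has zero median, then $Q_i(1/2-U_i)\le0\le Q_i(1/2+U_i)$. After conditioning on the $U_i$, it is therefore enough to prove our inequalities for
\begin{equation}\label{two}
\xi_i=a_i(\eps_i+s_i),\qquad a_i\ge0,\quad |s_i|\le1.
\end{equation}
In the symmetric case we condition on the $|\xi_i|$ and get $s_i=0$.

Only finitely many values of $f$ are now involved. On a finite set, a function $f$ as in Theorem 3 agrees with a nonnegative linear combination of functions $\min(y,T)$, $T>0$. In particular, we may take $f$ continuous, and by continuity we assume from now on that
$$a_1\ge\dots\ge a_n>0.$$

Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$ and put $L=2\sum a_i$. Define $z_j$ for all integers $j$ by
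$$
z_j=2(a_{\pi(1)}+\dots+a_{\pi(j)})\quad(0\le j\le n),\qquad z_{j+n}=z_j+L.
$$
Thus we have $n$ points on a circle of length $L$. For a real $x$ put
$$
\theta=L/2-x,\qquad e_i=\min_j|z_i+\theta-z_j|.
$$
The sequence $e_i$ has period $n$, and all its terms have the same distribution.

Let $K$ be binomial with parameters $n$ and $1/2$, independent of $\pi$, and put
$$J=|K-N/2|,\qquad p=\P(J=0)=\P(R_N=0).$$
Then $2J$ is distributed as $|R_N|$.

{\bf Lemma 1.} {\it For $f$ as in Theorem $3$,
$$
\E f\Big(\Big|x+\sum a_i\eps_i\Big|\Big)\ge\E f(z_J)+p\,\E\big(2f(e_0)-f(2e_0)\big).
$$
}

{\it Proof.} By linearity we may take $f(y)=\min(y,T)=T-(T-y)_+$. Fix $\pi$. For real $t$ the sets
$$
I=\{j: t<z_j\le t+T\},\qquad I'=\{i: t<z_i+\theta\le t+T\}
$$
are intervals of integers. Denote their sizes by $u=u(t)$ and $v=v(t)$. Two points at distance $y$ both lie in $(t,t+T]$ for a set of $t$ of measure $(T-y)_+$. Hence, by periodicity, for integers $k$ and $j\ge0$,
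\begin{equation}\label{w1}
\sum_{i=1}^n(T-|z_{i+k}-z_i-\theta|)_+=\int_0^L|I\cap(I'+k)|\,dt,
\end{equation}
\begin{equation}\label{w2}
\sum_{i=1}^n\big(T-(z_{i+j}-z_i)\big)_+=\int_0^L(u-j)_+\,dt=\int_0^L(v-j)_+\,dt.
\end{equation}

Put $\Psi(y)=\E(y-J)_+$. We claim that, with expectation over $K$ only,
\begin{equation}\label{w3}
\E|I\cap(I'+K)|\le\frac{\Psi(u)+\Psi(v)}2-\frac p2\big(v\,{\bf 1}\{u=0\}+u\,{\bf 1}\{v=0\}\big).
\end{equation}
If $uv=0$, this follows from $\Psi(y)\ge py$ for $y\ge0$. Otherwise, let $\lambda$ be the midpoint of $I$ minus that of $I'$, and let $y=(u+v)/2$. Then
$$|I\cap(I'+K)|\le(y-|K-\lambda|)_+.$$
The expectation of the right-hand side is convex in $\lambda$ between consecutive integers, so it is largest at an integer $\lambda$. For integers $\lambda$ and $l\ge0$ we have $\P(|K-\lambda|\le l)\le\P(J\le l)$, since the latter is the sum of the $2l+1$ largest binomial probabilities. Thus the expectation is at most $\Psi(y)$, and (\ref{w3}) follows from the convexity of $\Psi$.

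The interval $(t,t+T]$ contains $z_i+\theta$ and lies in the open $e_i$-neighborhood of this point for a set of $t$ of measure $(2\min(e_i,T)-T)_+=2f(e_i)-f(2e_i)$. For such $t$ we have $u=0$. Therefore
$$
\int_0^Lv\,{\bf 1}\{u=0\}\,dt\ge\sum_{i=1}^n\big(2f(e_i)-f(2e_i)\big).
$$
The same bound holds for the integral of $u\,{\bf 1}\{v=0\}$, with $e_i$ replaced by $\min_j|z_i-\theta-z_j|$. Reversing $\pi$ shows that this minimum is also distributed as $e_0$.

Now integrate (\ref{w3}) over $0\le t\le L$, use (\ref{w1}) and (\ref{w2}), and average over $\pi$. Since $z_{i+K}-z_i-\theta$ is distributed as $x+\sum a_j\eps_j$, and $z_{i+J}-z_i$ as $z_J$, the lemma follows.

\medskip
The next lemma bounds the remainder in Lemma 1 from below when $n$ is odd.

{\bf Lemma 2.} {\it
Let $n\ge3$ be odd and put $\delta=\min\{a_n,(a_1-|x|)_+\}$. Then $e_1+\dots+e_n\ge2\delta$ for every $\pi$. Consequently, $\E e_0^\rho\ge(2\delta)^\rho/n$ for $0<\rho<1$.
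}

{\it Proof.} Let $e=e_1+\dots+e_n$. We may assume $e<2a_n$. Choose $\tau(i)$ with $|z_{\tau(i)}-z_i-\theta|=e_i$ and $\tau(i+n)=\tau(i)+n$. Then
$$z_{\tau(i+1)}-z_{\tau(i)}\ge2a_n-e_i-e_{i+1}>0.$$
So $\tau$ is strictly increasing, which forces $\tau(i)=i+k$ for some $k$.

We have $e_i+e_{i+k}\le e$. This is clear if $n$ does not divide $k$, and otherwise all the $e_i$ are equal. Since $2\theta=L-2x$, we obtain
$$|z_{i+2k-n}-z_i+2x|=|z_{i+2k}-z_i-2\theta|\le e\quad\mbox{ for all } i.$$
As $n$ is odd, $2k-n\ne0$. Hence, for some $i$, a gap of length $2a_1$ lies between $z_i$ and $z_{i+2k-n}$. Thus $e\ge2a_1-2|x|$. The last assertion follows from $\sum e_i^\rho\ge e^\rho$.

\subsection{Proof of Theorem 3}

Let the $\xi_i$ be as in (\ref{two}). Apply Lemma 1 with $x+\sum a_is_i$ in place of $x$, and drop the remainder, which is nonnegative. For $1\le j\le n$, two applications of Jensen's inequality give
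$$
\E f(z_j)\ge\frac1n\sum_{i=1}^nf(2ja_i)\ge\frac1n\sum_{i=1}^n\E f(2j|\xi_i|).
$$
Averaging over $j=J$ proves the inequality. The assertion on equality holds because $|R_n+N-n|$ is distributed as $|R_N|$.

\subsection{Proof of Theorem 1}

The stated examples give equality. For even $n$ the inequality is a case of Theorem 3, and $n=1$ is trivial. Let $n\ge3$ be odd. Put
$$
\mu=\rho(1-\rho),\qquad A=\E|R_{n+1}|^\rho,\qquad M_j=\E\Big(\frac{z_j}{2j}\Big)^\rho,\qquad M=M_1=\frac1n\sum a_i^\rho.
$$
Since $J^\rho\le J$ and $\E|R_{n+1}|=(n+1)p$, we have
\begin{equation}\label{A}
1/2\le1-p\le A\le2^{\rho-1}(n+1)p.
\end{equation}
The weights $w_j=(2j)^\rho\,\P(J=j)/A$, $j\ge1$, sum to one. Lemma 1 gives
\begin{equation}\label{key}
\E\Big|x+\sum a_i\eps_i\Big|^\rho\ge AM+G+(2-2^\rho)p\,\E e_0^\rho,\qquad G:=A\sum_{j\ge1}w_j(M_j-M).
\end{equation}
The mean of $j+1$ numbers is the average of the means of their $j$-element subfamilies. So $M_j$ is nondecreasing by Jensen's inequality. Also, $w_2/w_1=2^\rho(n-1)/(n+5)\ge2^\rho/4$. Hence
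\begin{equation}\label{G}
G\ge\frac{2^\rho}{4+2^\rho}AH\ge\max\Big\{\frac15,\frac\rho3\Big\}AH,
\end{equation}
where
$$
H=M_2-M_1=\frac1{n(n-1)}\sum_{i\ne j}h(a_i,a_j),\qquad
h(a,b)=\Big(\frac{a+b}2\Big)^\rho-\frac{a^\rho+b^\rho}2\ge0.
$$

Now take the $\xi_i$ as in (\ref{two}) and $x=\sum a_is_i$. Then $\E|\xi_i|^\rho=a_i^\rho g(s_i)$, where
$$
g(s)=\frac{(1+s)^\rho+(1-s)^\rho}2=1-\sum_{k\ge1}g_ks^{2k},\qquad 0<g_k\le\frac\mu{2k}.
$$
Put $\gamma=\sum kg_kn^{-2k}$. Then
\begin{equation}\label{gam}
\gamma\le\frac\mu{2(n^2-1)}\le\frac1{64},\qquad g(1/n)\ge1-\gamma,\qquad \frac\gamma{g(1/n)}\le\frac{8\mu}{15(n^2-1)}.
\end{equation}
Bernoulli's inequality gives $g(s)\le g(1/n)+\gamma(1-n^2s^2)$. By the Cauchy--Schwarz inequality, $x^2\le na_1^{2-\rho}\sum a_i^\rho s_i^2$, so that $n\sum a_i^\rho s_i^2\ge Mx^2/a_1^2$. Therefore
$$
\frac1{ng(1/n)}\sum\E|\xi_i|^\rho\le M+\frac{8\mu M}{15(n^2-1)}\Big(1-\frac{x^2}{a_1^2}\Big)_+.
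$$
We must show that $A$ times the left-hand side is at most $\E|x+\sum a_i\eps_i|^\rho$. By (\ref{A})--(\ref{G}), Lemma 2 and the bound $2-2^\rho\ge1-\rho$, it suffices to prove that
\begin{equation}\label{goal}
\frac\rho3H+\frac{2(1-\rho)\delta^\rho}{n(n+1)}\ge\frac{8\mu M}{15(n^2-1)}\Big(1-\frac{x^2}{a_1^2}\Big)_+.
\end{equation}

First let $\delta=(a_1-|x|)_+$. Then $M(1-x^2/a_1^2)_+\le2a_1^{\rho-1}\delta\le2\delta^\rho$. Since $16/(15(n-1))\le2/n$, the second term on the left of (\ref{goal}) is enough.

Next let $\delta=a_n$. Writing $(a+\delta)/2=\frac34\cdot\frac{2a}3+\frac14\cdot2\delta$ and using concavity, we get
$$
2h(a,\delta)\ge\big((3/2)^{1-\rho}-1\big)a^\rho+(2^{\rho-1}-1)\delta^\rho\ge(1-\rho)(0.4\,a^\rho-0.7\,\delta^\rho).
$$
Keeping in $H$ only the pairs that contain the index $n$ gives
$$
H\ge(1-\rho)\Big(\frac{0.4\,M}{n-1}-\frac{0.9\,\delta^\rho}n\Big).
$$
Since $H\ge0$ and $n\ge3$, it follows that
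$$
\frac\rho3H\ge\frac{4\rho H}{3(n+1)}\ge\frac{8\mu M}{15(n^2-1)}-\frac{1.2\,\mu\,\delta^\rho}{n(n+1)}.
$$
This implies (\ref{goal}) and completes the proof.

\subsection{Proof of Theorem 2}

We keep the notation of the preceding proof, with $x=0$ and $n=2m+1$. Put
$$
F=\E\Big|\sum a_i\eps_i\Big|^\rho,\qquad B=\E|R_{n-1}+2|^\rho,\qquad c=\frac B{n-1+2^\rho}.
$$
For $a=(2,1,\dots,1)$ we have $F=c\sum a_i^\rho$. The case $n=3$ is treated in Appendix A. For large $n$ we assume that
\begin{equation}\label{hyp}
F\le c\sum a_i^\rho
\end{equation}
and show that $a$ is proportional to $(2,1,\dots,1)$.

The symbols $O$ and $o$ refer to $n\to\infty$. They are uniform in $0<\rho<1$ and in vectors $a$ satisfying (\ref{hyp}); for example, $o(\mu)$ means $\mu\cdot o(1)$. Note that $p=o(1)$. We shall use the function
$$
\phi(y)=1+\rho(y-1)-y^\rho=\mu\chi(y)(y-1)^2,\qquad
\chi(y)=\int_0^1(1-t)\big(1+t(y-1)\big)^{\rho-2}dt,
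$$
for $y\ge0$. The function $\chi$ is decreasing, $\chi(1/2)\le2$, $|\chi'|\ge1/162$ on $(0,3]$, and $|\chi'|\le1/3$ on $[1,\infty)$. The number $\kappa=\phi(2)=1+\rho-2^\rho$ lies between $\mu/8$ and $\mu/2$.

\medskip
{\it Step 1. An estimate for $c$.}
We have $B=\E|R_n+\eps_1|^\rho$, $A=\E|R_n+\eps_{n+1}|^\rho$ and $\E(\eps_1|R_n)=R_n/n$. Hence
$$
n(B-A)-\rho A=\E\psi(|R_n|),\qquad \psi(k)=\frac{(k-\rho)(k+1)^\rho-(k+\rho)(k-1)^\rho}2.
$$
Here $\psi(1)=2^{\rho-1}(1-\rho)$ and $\P(|R_n|=1)=2p$. For $k\ge3$ the binomial series gives $0\le\psi(k)\le\mu k/(k^2-1)$. Thus $\E\psi(|R_n|)=(1-\rho)p+o(\mu)$, and
$$
nc-A=\frac{\kappa A+\E\psi(|R_n|)}{n-1+2^\rho}\le\frac{A(\kappa+o(\mu))+(1-\rho)p}n.
$$
Together with (\ref{key}) and (\ref{hyp}), this yields
\begin{equation}\label{s1}
G+(2-2^\rho)p\,\E e_0^\rho\le\frac Mn\big(A(\kappa+o(\mu))+(1-\rho)p\big).
\end{equation}
In Lemma 2 we now have $\delta=a_n$. Therefore
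\begin{equation}\label{s2}
G\le\frac{AM}n(\kappa+o(\mu))+\frac{(1-\rho)p}n(M-a_n^\rho).
\end{equation}

\medskip
{\it Step 2. The coefficients have bounded spread.}
Scale $a$ so that $a_{m+1}=1$, and put $Y=\mu^{-1}\sum h(a_i,1)$. The value $h(a,b)$ increases when either argument moves away from the other. For each $i$ there are at least $m$ indices $j\ne i$ such that $1$ lies between $a_i$ and $a_j$, endpoints included. So $H\ge\mu Y/(2n)$.

Since $|(1+s)^{1-\rho}-1|\ge(1-\rho)|s|/2$ for $|s|\le1$, we have
\begin{equation}\label{dh}
\Big|\frac d{dy}h(y,1)\Big|=\frac\rho2y^{\rho-1}\Big|\Big(\frac{2y}{y+1}\Big)^{1-\rho}-1\Big|\ge\frac\mu4y^{\rho-1}\frac{|y-1|}{y+1}.
\end{equation}
The last fraction is at least $1/3$ outside $[1/2,2]$, while $|y^\rho-1|\le\rho$ on this interval. Hence $(1-\rho)|y^\rho-1|\le\mu+12h(y,1)$ for all $y>0$. Consequently,
\begin{equation}\label{MM}
M\le2+12Y/n,\qquad(1-\rho)(M-a_n^\rho)\le(1-\rho)(a_1^\rho-a_n^\rho)\le\mu(2+12Y).
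\end{equation}
By (\ref{A}), (\ref{G}) and (\ref{s2}), for large $n$,
$$Y/10\le2+12Y/n+2p(2+12Y).$$
Thus $Y=O(1)$. Inequality (\ref{dh}) also gives
$$h(y,1)\ge\frac\mu4\int_1^y\frac{t-1}{(t+1)^2}\,dt.$$
The integral tends to infinity with $y$, so $a_1=O(1)$. The same bound then gives $\sum(a_i-1)^2=O(1)$.

In particular, the arithmetic mean of the $a_i$ is $1+o(1)$. Divide $a$ by this mean. We now have
$$\sum a_i=n,\qquad M\le1,\qquad V:=\sum(a_i-1)^2=O(1).$$
By (\ref{MM}), $(1-\rho)(M-a_n^\rho)=O(\mu)$ after this scaling as well. So (\ref{s2}) becomes
\begin{equation}\label{s3}
G\le\frac An(\kappa+o(\mu)).
\end{equation}

\medskip
{\it Step 3. The vector $a$ is close to $(2,1,\dots,1)$.}
Put $\Phi=\sum\phi(a_i)=n(1-M)$. Let $n^{1/4}\le j\le n$. The variable $z_j/(2j)$ has mean $1$ and variance at most $V/(nj)$. It differs from $1$ by at most $\sqrt{V/j}$, which is at most $1/2$ for large $n$. Hence
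$$1-M_j=\E\phi\big(z_j/(2j)\big)\le2\mu V/(nj)=o(\mu/n).$$
Since $j^\rho$ is increasing, $\sum_{j<n^{1/4}}w_j\le\P(J<n^{1/4})=o(1)$. All terms of $G$ are nonnegative, so $G\ge(A/n)(1-o(1))(\Phi-o(\mu))$. Comparing with (\ref{s3}), we get
\begin{equation}\label{Phi}
\Phi\le\kappa+o(\mu),\qquad G\ge\frac An(\Phi-o(\mu)).
\end{equation}
As $\phi(a_1)\le\Phi$ and $\phi'\ge\mu/4$ on $[2,\infty)$, we have $a_1\le2+o(1)$. Therefore
\begin{equation}\label{PV}
\Phi\ge\mu\chi(a_1)V\ge\kappa V-o(\mu),
\end{equation}
and $V\le1+o(1)$.

To bound $V$ from below, suppose that $V<1$ and put
$$W=\sum_{i=1}^ma_{\pi(i)}-\sum_{i=m+2}^na_{\pi(i)},\qquad b=a_{\pi(m+1)}.$$
Then $\E W^2=V$, $\E(b-1)^2=V/n$, $z_m-\theta=W-b$ and $z_{m+1}-\theta=W+b$. Thus $e_0\ge b-|W|$, and
$$\E e_0^\rho\ge\E\min(e_0,1)\ge1-\E|b-1|-\E|W|\ge1-n^{-1/2}-\sqrt V.$$
Substitute this, (\ref{Phi}) and (\ref{PV}) into (\ref{s1}). Using $A\le(n+1)p$ and $2-2^\rho\le2(1-\rho)$, we obtain
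$$
(2-2^\rho)(1-\sqrt V)\le\kappa(1-V)+o(1-\rho)\le2\kappa(1-\sqrt V)+o(1-\rho).
$$
But $2-2^\rho-2\kappa=2^\rho-2\rho\ge(2-2\ln2)(1-\rho)$. Hence $V=1+o(1)$ in all cases.

Now (\ref{Phi}) and (\ref{PV}) give $\chi(a_1)\le\chi(2)+o(1)$. So $a_1=2+o(1)$ and $\sum_{i\ge2}(a_i-1)^2=o(1)$. Divide $a$ by the mean of $a_2,\dots,a_n$, which is $1+O(1/n)$. We arrive at
$$
a=(2+t_1,1+t_2,\dots,1+t_n),\qquad\sum_{i\ge2}t_i=0,\qquad\sigma:=\Big(\sum_{i\ge1}t_i^2\Big)^{1/2}=o(1).
$$

\medskip
{\it Step 4. We have $\sigma=0$.}
Put $X=2+\eps_2+\dots+\eps_n$ and $Z=t_1+\sum_{i\ge2}t_i\eps_i$. Then $F=\E|X+Z|^\rho$. By exchangeability,
$$\E(Z|X)=t_1,\qquad\E(Z^2|X)\le t_1^2+\frac{2m}{2m-1}\sum_{i\ge2}t_i^2\le2\sigma^2.$$
Let $q=\P(X=0)$. The largest atom of $X$ has mass $q(m+1)/m\le2q$, and
$$r:=\E|R_{n-1}|=(n+1)q,\qquad\E|X|=r(m+1)/m.$$
Put $\ell=1-r^{\rho-1}$. Since $r$ is of order $\sqrt n$, we may assume that $m\ge3$, $\ln r\ge1$ and $r^3\ge n+1$. Then $1-\rho\le2\ell$, and
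$$
(1-\rho)\E(|X|^{\rho-2};X\ne0)\le4q(1-\rho)\int_1^{n+1}y^{\rho-2}dy\le4q(1-r^{3(\rho-1)})\le12q\ell.
$$

For all real $y$,
$$|1+y|^\rho\ge1+\rho y-(1-\rho)y^2,\qquad|y|^\rho\ge|y|-(1-\rho)y^2.$$
The first inequality follows for $y\ge-1$ from $\mu\chi\le\phi(0)=1-\rho$, and its right-hand side is negative for $y<-1$. The second follows from $|y|^{\rho-1}\ge1-(1-\rho)\ln|y|$. Apply the first with $y=Z/X$ when $X\ne0$, and the second with $y=Z$ when $X=0$. Since $c\sum a_i^\rho\le B+\rho2^{\rho-1}ct_1$ by concavity, we get
\begin{equation}\label{loc}
F-c\sum a_i^\rho\ge q\zeta+\rho(D-2^{\rho-1}c)t_1-28q\ell\sigma^2,
\end{equation}
where
$$\zeta=\E(|Z|\mid X=0),\qquad D=\E(|X|^{\rho-1}\sgn X;X\ne0).$$

Exchangeability gives
$$
A=\frac{n+1}2\,\E\big((\eps_1+\eps_2)|R_{n+1}|^{\rho-1}\sgn R_{n+1};R_{n+1}\ne0\big)=\frac{n+1}2D.
$$
Also $2A=B+\E|R_{n-1}|^\rho$. Therefore
$$
D-2^{\rho-1}c=\frac1{n+1}\Big(\E|R_{n-1}|^\rho+B\,\frac{(n-1)(1-2^{\rho-1})}{n-1+2^\rho}\Big).
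$$
By Jensen's inequality, $\E|R_{n-1}|^\rho\le r^\rho$ and $B\le\frac43r^\rho$. As $\frac43(1-2^{\rho-1})\le1-\rho$, we obtain
$$0\le\rho(D-2^{\rho-1}c)\le\rho(2-\rho)qr^{\rho-1}\le q(1-\ell).$$
Since $\zeta\ge|t_1|$, inequality (\ref{loc}) yields
\begin{equation}\label{fin}
F-c\sum a_i^\rho\ge q\ell(\zeta-28\sigma^2).
\end{equation}

It remains to bound $\zeta$ from below. The signs conditioned on $X=0$ can be generated as follows. Choose $m-1$ disjoint pairs in $\{2,\dots,n\}$ uniformly at random. Give the members of each pair opposite signs by independent fair coins, and give the two remaining indices the sign $-1$.

Let $i'$ be the partner of $i$, with $i'=i$ if there is none. Given the pairs, $Z$ is a constant plus a Rademacher sum of variance $\frac12\sum_{i\ge2}(t_i-t_{i'})^2$. Dropping the constant does not increase the expected absolute value. Khinchin's inequality with constant $3^{-1/2}$, followed by Jensen's inequality, gives
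$$
\zeta\ge\frac1{\sqrt6}\Big(\sum_{i\ge2}\big(\E(t_i-t_{i'})\big)^2\Big)^{1/2}
=\frac{2m-2}{\sqrt6\,(2m-1)}\Big(\sum_{i\ge2}t_i^2\Big)^{1/2}\ge\frac14\Big(\sum_{i\ge2}t_i^2\Big)^{1/2}.
$$
Together with $\zeta\ge|t_1|$, this shows that $\zeta\ge\sigma/5$. Thus the right-hand side of (\ref{fin}) is positive for $0<\sigma<1/140$. Since $\sigma=o(1)$ uniformly in $\rho$, assumption (\ref{hyp}) forces $\sigma=0$ once $n$ exceeds an absolute constant. This proves the theorem.

\subsection{Proof of Corollary 1}

Both best constants are nonincreasing in $n$, because a summand may be zero. Theorems 1 and 2 give
$$\cm_{2,\rho}=\cs_{3,\rho}=2^{\rho-2},\qquad
\cs_{4,\rho}=2^{\rho-2}\,\frac{4+2^\rho}8,\qquad
\cm_{3,\rho}=2^{\rho-2}\,\frac{4+2^\rho}{6g(1/3)}.$$
The first fraction is less than one. So is the second, since (\ref{gam}) gives $6g(1/3)\ge6-3\mu/8>5+\rho\ge4+2^\rho$.

\section*{Appendix A. Proof of Theorem 2 for three summands}

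For $n=3$ the right-hand side of (\ref{sym}) equals $2^{\rho-2}$. With $f(y)=y^\rho$ and $a\ge b\ge c>0$, we have to show that
$$
f(a+b+c)+f(a+b-c)+f(a-b+c)+f(|a-b-c|)\ge f(2a)+f(2b)+f(2c).
$$

If $y=a-b-c\ge0$, the left-hand side equals $f(2a-y)+f(2b+y)+f(2c+y)+f(y)$. The inequality follows because $f$ is increasing and subadditive.

Otherwise the numbers $u=b+c-a$, $v=a-b+c$ and $w=a+b-c$ are positive, and the inequality takes the well-known Hornich--Hlawka form
$$f(u+v+w)+f(u)+f(v)+f(w)\ge f(u+v)+f(u+w)+f(v+w).$$
The difference of the two sides is the integral of $f'''(y_1+y_2+y_3)$ over $[0,u]\times[0,v]\times[0,w]$. It is nonnegative because $f'''>0$ on $(0,\infty)$.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Birnbaum, Z.W., Zuckerman, H.S., 1944. An inequality due to H.~Hornich. Ann. Math. Statist. 15, 328--329.
\item Cox, D.C., Kemperman, J.H.B., 1983. Sharp bounds on the absolute moments of a sum of two i.i.d.\ random variables. Ann. Probab. 11, 765--771.
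\item Dzindzalieta, D., Ju\v skevi\v cius, T., 2020. A non-uniform Littlewood--Offord inequality. Discrete Math. 343, 111891.
\item Erd\H os, P., 1945. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 898--902.
\item Haagerup, U., 1981. The best constants in the Khintchine inequality. Studia Math. 70, 231--283.
\item Hornich, H., 1941. Zur Theorie des Risikos. Monatsh. Math. Phys. 50, 142--150.
\item Ju\v skevi\v cius, T., Kurauskas, V., 2019. On Littlewood--Offord theory for arbitrary distributions. arXiv:1912.08770.
\item Katona, G.O.H., 1972. A simple proof of the Erd\H os--Chao Ko--Rado theorem. J. Combin. Theory Ser. B 13, 183--184.
\item Mattner, L., 2003. Mean absolute deviations of sample means and minimally concentrated binomials. Ann. Probab. 31, 914--925.
\item Pinelis, I., 2015. Best possible bounds of the von Bahr--Esseen type. Ann. Funct. Anal. 6 (4), 1--29.
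\item Ruzankin, P.S., 2014. On Cox--Kemperman moment inequalities for independent centered random variables. arXiv:1401.1007.
\item Tukey, J.W., 1946. An inequality for deviations from medians. Ann. Math. Statist. 17, 75--78.
\end{list}

\end{document}
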